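# ℓ₀-Penalized Pseudo-Likelihood for Gaussian Graphical Models: Short Proofs of Support Recovery and Estimation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main statistical theorem of Behdin, Chen and Mazumder states that an $\ell_0$-penalized pseudo-likelihood recovers a Gaussian graphical model with $p$ vertices and maximum degree $k$ from order $k\log p$ samples. We give a short, self-contained proof. We compare the optimum with the true graph fitted at the *estimated* variances, so that the logarithmic terms cancel. What remains needs one projection identity, one chi-square tail bound and an elementary estimate for sparse vectors. The proof omits two of the six original assumptions and gives a smaller failure probability. The same comparison proves their two estimation theorems.

## 1 Introduction

A Gaussian graphical model encodes the conditional dependencies of $\mathcal N(0,\Sigma^*)$ in the nonzero entries of $\Theta^*=(\Sigma^*)^{-1}$. Behdin, Chen and Mazumder (2026), henceforth BCM, estimate this matrix by minimizing an $\ell_0$-penalized pseudo-likelihood. Their Theorem 5 asserts exact recovery of the graph, and their Theorems 3 and 4 bound the estimation error. (Theorem numbers and comments on proofs refer to the revised arXiv version.) Our main purpose is to simplify the proof of Theorem 5. We also prove the other two.

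### 1.1 Background and Literature Review

The only earlier proof of the recovery theorem that we know is BCM's. It uses seven families of events and ten lemmas, and imports calculations from Behdin and Mazumder (2021), which build on Guo, Zhu and Fan (2020). It minimizes over the variances for each graph, divides the vertices into three classes, and bounds the resulting objectives class by class. The signal is controlled through Schur complements of the sample covariance matrix.

The closest related arguments concern subset selection in regression. Wainwright (2009) combines chi-square bounds with a union bound over supports, grouped by their distance from the truth. We follow that scheme. Gao and Aragam (2025) treat an additive penalty with a known cap on the model size. Zhang, Liu and Yang (2026) treat fixed designs with a criterion that uses the noise variance. They exclude large models by the penalty and the others by their approximation error, as we do. Misra, Vuffray and Lokhov (2020) and Kelner et al. (2019) learn graphs by size-constrained nodewise regressions. These results concern other estimators: the BCM estimator fits the variances and has no cap on the degrees.

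Three further ingredients are borrowed. Viewing a joint estimator as penalized least squares at its own noise level is familiar from the scaled Lasso (Sun and Zhang, 2012). Splitting a vector by the size of its entries is standard in compressed sensing (Candès, Romberg and Tao, 2006). Our estimation proof uses the usual basic inequality of model selection (Birgé and Massart, 2001).

### 1.2 Outline of the Approach and Contributions

The constraints of the estimator do not link the variances to the graph. A competitor may therefore keep the estimated variances while switching to the true graph. This has three consequences.

1. **Support recovery.** The problem becomes weighted least squares with bounded weights. We need no classification of the vertices, no inequalities for logarithms, no sample Schur complements and no matrix concentration.
2. **Estimation.** The coefficients can be bounded first. Each estimated standard deviation is then a clipped residual norm, so no expansion of the likelihood is needed.
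3. **Constants.** The constant in our minimum-signal condition does not depend on the constant in the sample size. Appendix B explains why this matters.

**Organization of paper.** Section 2 defines the estimator and makes the comparison. Section 3 states the theorems, and Appendix A proves them.

**Notations.** Throughout, $p\ge2$ and $k\ge1$ are integers, and $\|\cdot\|$ is the Euclidean norm. The columns of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$. For $S\subseteq[p]$ of any size, $P_S$ is the orthogonal projection onto the span of $\{x_i:i\in S\}$. The symbol $\lesssim$ hides a universal constant.

## 2 The Estimator

Let the rows of $X$ be independent $\mathcal N(0,\Sigma^*)$ vectors, with $\Sigma^*$ positive definite. Write $\theta_j^*$ for the $j$-th column of $\Theta^*$, and put

$$(\sigma_j^*)^2=1/\theta^*_{jj},\qquad \beta_j^*=e_j-\theta_j^*/\theta^*_{jj},\qquad S_j^*=\operatorname{supp}\beta_j^*.$$

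Thus $\beta_j^*$ has entries $\beta^*_{ij}=-\theta^*_{ij}/\theta^*_{jj}$ for $i\ne j$, and $\beta_{jj}^*=0$. Since $\Sigma^*\theta_j^*=e_j$,

$$x_j=X\beta_j^*+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,(\sigma_j^*)^2I_n)\ \text{ independent of }\{x_i\}_{i\ne j}.\tag{1}$$

The statistical theorems of BCM concern the following problem, where $0<\ell\le L\le\infty$:

$$\begin{aligned}\min_{\{\beta_j,\sigma_j,S_j\}}\ &\sum_{j=1}^p\left[\log\sigma_j+\frac{\|x_j-X\beta_j\|^2}{2n\sigma_j^2}+\lambda|S_j|\right]\\ \text{s.t. }\ &\operatorname{supp}\beta_j\subseteq S_j\subseteq[p]\setminus\{j\},\quad i\in S_j\Leftrightarrow j\in S_i,\quad \sqrt\ell\le\sigma_j\le\sqrt L.\end{aligned}\tag{2}$$

Their binary variables are $z_{ij}=\mathbf 1\{i\in S_j\}$. Hats denote any optimal solution, and $\hat\Theta$ is the matrix with rows $\hat\theta_j=(e_j-\hat\beta_j)/\hat\sigma_j^2$. The objective of their convex formulation in $\Theta$ is twice that of (2) with penalty $\lambda/2$. Our results therefore cover it too, after doubling the lower bounds on the penalty.

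### 2.1 Reduction to weighted least squares

**Lemma 1.** *Every optimal solution of (2) has the following properties.*

*(a) The vector $\hat\beta_j$ is a least squares fit of $x_j$ on $\hat S_j$, and $\hat\sigma_j$ is the point of $[\sqrt\ell,\sqrt L]$ nearest to $\|x_j-X\hat\beta_j\|/\sqrt n$.*

*(b) For any vectors $b_j$ supported on $S_j^*$,*

$$\sum_{j=1}^p\left[\frac{\|x_j-X\hat\beta_j\|^2-\|x_j-Xb_j\|^2}{2n\hat\sigma_j^2}+\lambda\bigl(|\hat S_j|-|S_j^*|\bigr)\right]\le0.\tag{3}$$

*Proof.* For a fixed graph the problem separates over $j$. The function $\log\sigma+r^2/(2\sigma^2)$ decreases for $\sigma<r$ and increases for $\sigma>r$, which gives (a). For (b), compare the optimum with the feasible point $\{b_j,\hat\sigma_j,S_j^*\}$. ∎

## 3 Statistical Properties

We retain BCM's labels for the assumptions and list only those that we use. The numerical constants are not optimized.

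### 3.1 Estimation Error Bound

**Assumption 1.**

- **(A1)** $l_\sigma\le\sigma_j^*\le u_\sigma$ for all $j$, where $l_\sigma\ge0$ and $u_\sigma\ge1$.
- **(A3)** $l_\sigma^2\ge\frac6{25}u_\sigma^4+\frac25u_\sigma^2$.
- **(A4)** $|S_j^*|\le k$ for all $j$.
- **(A5)** $\lambda_{\min}(\Sigma^*)\ge\kappa^2$ for a universal constant $\kappa>0$.

**Theorem 1** (BCM, Theorems 3 and 4). *Let Assumption 1 hold, with $p/k>5$ and $n\ge121p$. Put $h=\log(2p/k)$. Take $\ell=l_\sigma^2$, $L=u_\sigma^2$ and $\lambda=c_\lambda u_\sigma^2h/(l_\sigma^2n)$, for a universal constant $c_\lambda\ge64$. With probability at least $1-e^{-10p}-p(k/p)^{10k}$, every optimal solution of (2) satisfies*

$$\sum_j(\hat\sigma_j-\sigma_j^*)^2+\frac1{u_\sigma^2}\sum_j\|\hat\beta_j-\beta_j^*\|^2\lesssim\frac{u_\sigma^2\,kph}{l_\sigma^2\,n},\qquad \|\hat\Theta-\Theta^*\|_F^2\lesssim\frac{(u_\sigma^6+u_\sigma^8)\,kph}{l_\sigma^{10}\,n}.$$

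**Comparison with previous work:** BCM obtain these bounds for $n\gtrsim kp\log p$, under the further assumption (A2) that $|\beta^*_{ij}|\lesssim1$. Their bound on the failure probability is $e^{-10p}+p(k/p)^{10}+p^2(k/p)^{10k}$.

### 3.2 Support Recovery Guarantees

The main theorem does not use Assumption 1.

**Assumption 2.**

- **(B1)** $0<l_\sigma\le\sigma_j^*\le u_\sigma\le5l_\sigma$ for all $j$.
- **(B4)** $|\beta^*_{ij}|\ge\sqrt{\eta\log p/n}$ whenever $i>j$ and $\beta^*_{ij}\neq0$.
- **(B5)** $|S_j^*|\le k$ for all $j$.
- **(B6)** $0.3\|v\|^2\le v^\top\Sigma^*v\le3\|v\|^2$ for every $v$ with at most $2k$ nonzero entries.

**Theorem 2** (BCM, Theorem 5). *Let Assumption 2 hold. Take $\ell=l_\sigma^2/3$, $L=\infty$ and $\lambda=c_\lambda\log p/n$, and suppose that*

$$n\ge500\,k\log p,\qquad c_\lambda\ge2\cdot10^5,\qquad\eta\ge10^6c_\lambda u_\sigma^2.$$

*With probability at least $1-8p^{-7}$, every optimal solution of (2) has $\hat S_j=S_j^*$ for all $j$.*

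**Comparison with prior work:** BCM take $n=c_nk\log p$ and $\eta\gtrsim u_\sigma^2$, with sufficiently large universal constants. They also assume (B2), that $|\beta^*_{ij}|\le1/\sqrt k$, and (B3), that $\Sigma^*_{ij}\lesssim1$ and $\Sigma^*_{jj}/(\sigma_j^*)^2\le400/7$. Their bound on the failure probability is $4p(k/p)^{10}+41kp^{-7}$. Theorem 2 therefore contains their statement.

## 4 Conclusion

Keeping the estimated variances in the competitor reduces all three theorems to least squares calculations. As in BCM, the results concern Problem (2), in which the *support* is symmetric. The estimator that their solver computes has a symmetric *matrix* $\Theta$. That constraint couples the coefficients to the variances, and we make no claim about it.

## References

Behdin, K., Chen, W. and Mazumder, R. (2026). Sparse Gaussian graphical models with discrete optimization: Computational and statistical perspectives. *Operations Research*, doi:10.1287/opre.2023.0381. arXiv:2307.09366.

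Behdin, K. and Mazumder, R. (2021). Sparse PCA: A new scalable estimator based on integer programming. arXiv:2109.11142.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 1207–1223.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2019). Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

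Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99, 879–898.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

## Appendix A: Proofs of the Statistical Properties

Sections A.2 and A.3 are independent of each other.

### A.1 Useful Lemmas

**Lemma 2.** *Let $g\sim\mathcal N(0,s^2I_n)$ with $s\ge0$, and let $P$ be an orthogonal projection independent of $g$. For $t>0$, with probability at least $1-2e^{-t}$,*

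$$\bigl|\,\|Pg\|-s\sqrt{\operatorname{rank}P}\,\bigr|\le2s\sqrt t.$$

*Proof.* Condition on $P$. We may assume $s=1$ and $r=\operatorname{rank}P\ge1$, so that $Z=\|Pg\|^2\sim\chi_r^2$. By Laurent and Massart (2000, Lemma 1),

$$r-2\sqrt{rt}\le Z\le r+2\sqrt{rt}+2t$$

with probability at least $1-2e^{-t}$. The upper bound is at most $(\sqrt r+2\sqrt t)^2$. The lower bound gives $\sqrt r-\sqrt Z=(r-Z)/(\sqrt r+\sqrt Z)\le2\sqrt t$. ∎

**Lemma 3.** *Assume (B6). If $v$ has at most $2k+k/20$ nonzero entries and $|D|\le2k$, then $v^\top\Sigma^*v\ge\frac3{40}\sum_{i\in D}v_i^2$.*

*Proof.* Write $v=v'+v''$, where $v'$ keeps the $2k$ entries of largest magnitude (all entries if $p\le2k$). Then $v''$ has at most $k/20$ nonzero entries, each with square at most $\|v'\|^2/(2k)$. Hence $\|v''\|^2\le\|v'\|^2/40$, and

$$\|(\Sigma^*)^{1/2}v\|\ge\sqrt{0.3}\,\|v'\|-\sqrt3\,\|v''\|\ge\sqrt{3/40}\,\|v'\|.$$

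Finally, $\|v'\|^2\ge\sum_{i\in D}v_i^2$. ∎

We also use the inequality $\|y+y'\|^2\ge\frac12\|y\|^2-\|y'\|^2$.

### A.2 Proof of Theorem 1

By (A1) and (A3), $16/25\le l_\sigma^2\le u_\sigma^2\le5/2$. It therefore suffices to bound each error by a constant times $kph/n$.

Apply Lemma 2 to $\varepsilon_j$, with $t=12(|S|+k)h$ and with $t=12kh$. For all $j$ and $S\subseteq[p]\setminus\{j\}$, this gives

$$\|P_{S\cup S_j^*}\varepsilon_j\|\le8u_\sigma\sqrt{(|S|+k)h},\qquad\bigl|\|\varepsilon_j\|-\sigma_j^*\sqrt n\bigr|\le7u_\sigma\sqrt{kh}.\tag{4}$$

Since $pe^{-h}=k/2$ and $h>2$, the total failure probability is at most

$$2pe^{-12kh}\bigl[(1+e^{-12h})^p+1\bigr]\le4pe^{-12kh+k/2}\le p(k/p)^{10k}.$$

The least singular value of an $n\times p$ standard Gaussian matrix is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $X(\Sigma^*)^{-1/2}$ with $t=\sqrt{20p}$. Outside an event of probability at most $e^{-10p}$,

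$$\|Xv\|\ge\tfrac12\kappa\sqrt n\,\|v\|\quad\text{for all }v.\tag{5}$$

Assume (4) and (5). Put $\Delta_j=\hat\beta_j-\beta_j^*$ and $\Pi_j=P_{\hat S_j\cup S_j^*}$. Since $X\Delta_j$ lies in the range of $\Pi_j$,

$$\frac{\|\varepsilon_j-X\Delta_j\|^2-\|\varepsilon_j\|^2}{2n\hat\sigma_j^2}\ge\frac{\frac12\|X\Delta_j\|^2-2\|\Pi_j\varepsilon_j\|^2}{2n\hat\sigma_j^2}\ge\frac{\|X\Delta_j\|^2}{4nu_\sigma^2}-\lambda(|\hat S_j|+k).$$

Inequality (3) with $b_j=\beta_j^*$ now yields

$$\frac1n\sum_j\|X\Delta_j\|^2\le8u_\sigma^2\lambda kp\lesssim\frac{kph}n.$$

By (5), $\sum_j\|\Delta_j\|^2\lesssim kph/n$. Since $\sigma_j^*\in[\sqrt\ell,\sqrt L]$, Lemma 1(a) and (4) give

$$|\hat\sigma_j-\sigma_j^*|\le\left|\frac{\|\varepsilon_j-X\Delta_j\|}{\sqrt n}-\sigma_j^*\right|\le\frac{\|X\Delta_j\|+7u_\sigma\sqrt{kh}}{\sqrt n}.$$

Squaring and summing completes the first bound. The second follows from the first, because

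$$\hat\theta_j-\theta_j^*=\frac{\bigl((\sigma_j^*)^2-\hat\sigma_j^2\bigr)\theta_j^*-\Delta_j}{\hat\sigma_j^2},\qquad\|\theta_j^*\|\le\kappa^{-2}.\qquad∎$$

### A.3 Proof of Theorem 2

**Notation and roadmap.** Let $R_j(S)=\|(I-P_S)x_j\|^2$ and

$$G_j(S)=\frac{R_j(S)-R_j(S_j^*)}{2n\hat\sigma_j^2}+\lambda\bigl(|S|-|S_j^*|\bigr).$$

Lemma 1, with $b_j$ the least squares fit on $S_j^*$, gives $\sum_jG_j(\hat S_j)\le0$. Since $G_j(S_j^*)=0$, it suffices to prove that $G_j(S)>0$ for every $j$ and every $S\subseteq[p]\setminus\{j\}$ other than $S_j^*$.

We first record two consequences of the assumptions. Applying (B6) to $e_j-\beta_j^*$ and to $e_j$ gives $0.3\le(\sigma_j^*)^2\le\Sigma_{jj}^*\le3$. In particular $u_\sigma^2\ge0.3$, and the identity $\beta^*_{ij}(\sigma_i^*)^2=\beta^*_{ji}(\sigma_j^*)^2$ gives $|\beta^*_{ji}|\ge|\beta^*_{ij}|/10$. So (B1) and (B4) imply

$$(\sigma_j^*)^2/75\le\ell\le1,\qquad(\beta^*_{ij})^2\ge\frac{\eta\log p}{100\,n}\ge3000\lambda\quad\text{for all }i\in S_j^*.\tag{6}$$

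**Step 1: A projection identity.** Fix $j$ and $S\neq S_j^*$. Put

$$a=|S\setminus S_j^*|,\qquad m=|S_j^*\setminus S|\le k,\qquad d=a+m\ge1,\qquad T=S\cup S_j^*.$$

The matrices $A=P_T-P_S$ and $B=P_T-P_{S_j^*}$ are orthogonal projections of rank at most $d$. By (1), they are independent of $\varepsilon_j$.

Let $w$ minimize $(\beta_j^*-w)^\top\Sigma^*(\beta_j^*-w)$ over vectors supported on $S$. Put $v=\beta_j^*-w$ and $\delta=(v^\top\Sigma^*v)^{1/2}$. The normal equations say that $\Sigma^*v$ vanishes on $S$. Hence $Xv\sim\mathcal N(0,\delta^2I_n)$ is independent of $P_S$.

Write $\xi=(I-P_S)Xv$. Then $AX\beta_j^*=\xi$ and $BX\beta_j^*=0$, so

$$R_j(S)-R_j(S_j^*)=\|Ax_j\|^2-\|Bx_j\|^2\ge\tfrac12\|\xi\|^2-\|A\varepsilon_j\|^2-\|B\varepsilon_j\|^2.\tag{7}$$

**Step 2: One union bound.** Apply Lemma 2 to $A\varepsilon_j$, $B\varepsilon_j$ and $\xi$ with $t=9d\log p$, and to $x_j$ with $t=9\log p$. Since $n\ge500k\log p$, we obtain

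$$\begin{aligned}\|A\varepsilon_j\|,\ \|B\varepsilon_j\|&\le8\sigma_j^*\sqrt{d\log p},\\ \|\xi\|&\ge\delta\bigl(\sqrt{n-3k}-6\sqrt{3k\log p}\bigr)\ge\delta\sqrt n/2\qquad\text{if }|T|\le3k,\\ \|x_j\|&\le\sqrt3\bigl(\sqrt n+6\sqrt{\log p}\bigr)\le\sqrt{5n}.\end{aligned}\tag{8}$$

For each $j$, at most $p^d$ sets differ from $S_j^*$ in exactly $d$ places. So (8) holds for all $j$ and $S$ at once, except with probability at most

$$p\Bigl(2p^{-9}+\sum_{d\ge1}6p^{-8d}\Bigr)\le8p^{-7}.$$

**Step 3: Every wrong neighborhood has positive cost.** Assume (8). By Lemma 1(a), $\hat\sigma_j^2=\max\{\ell,R_j(\hat S_j)/n\}$. This lies in $[\ell,5]$, because $R_j(\hat S_j)\le\|x_j\|^2$. By (6) and (8),

$$\frac{\|A\varepsilon_j\|^2+\|B\varepsilon_j\|^2}{2n\hat\sigma_j^2}\le\frac{4800\,d\log p}{n}<\frac{\lambda d}{41}.$$

Together with (7) and $|S|-|S_j^*|=a-m$, this gives

$$G_j(S)>\frac{\|\xi\|^2}{20n}+\frac{\lambda}{41}(40a-42m).\tag{9}$$

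If $a\ge21m/20$, the right side is nonnegative.

Otherwise $|T|\le k+a\le2k+k/20$. The vector $v$ is supported on $T$ and agrees with $\beta_j^*$ on the $m$ indices of $S_j^*\setminus S$. Lemma 3 and (6) give $\delta^2\ge\frac3{40}\cdot3000\lambda m=225\lambda m$. By (8),

$$\frac{\|\xi\|^2}{20n}\ge\frac{\delta^2}{80}\ge2\lambda m,$$

so the right side of (9) is again nonnegative. In both cases $G_j(S)>0$. ∎

## Appendix B: Discussion on Theory

In Theorem 2, the lower bound on $\eta$ does not depend on $c_n=n/(k\log p)$. By contrast, the last step of BCM's proof requires

$$\frac{c_{f_1}\eta}{u_\sigma^2}>\frac{2c_nc_{f_3}}{l_\sigma^2},$$

where their constants satisfy $c_{f_1}\le9/40$ and $c_{f_3}\ge6$. This forces $\eta>c_n$. Assumption (B4) then requires $(\beta^*_{ij})^2>1/k$ on every edge with $i>j$, whereas their (B2) requires $(\beta^*_{ij})^2\le1/k$. With those constants, the hypotheses hold only for the empty graph.

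The dependence on $c_n$ comes from a loss of $4m/k$ in their lower bound on the signal. Our Step 3 avoids this loss, because it needs a signal bound only in the range covered by Lemma 3.

With the constants of Theorem 2, all six original assumptions can hold for graphs of degree $k$. Let $H$ be the adjacency matrix of a star with $k<p$ leaves, with the remaining vertices isolated, and put

$$\Theta^*=I_p+\frac{H}{2\sqrt k}.$$

The eigenvalues of $\Sigma^*$ lie in $[2/3,2]$, every $\sigma_j^*$ equals $1$, and every nonzero $|\beta^*_{ij}|$ equals $1/(2\sqrt k)$. Take $l_\sigma=u_\sigma=1$, $c_\lambda=2\cdot10^5$ and $\eta=10^6c_\lambda$. Then (B1)–(B6) and the conditions of Theorem 2 hold whenever $n\ge4\eta k\log p$.
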